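# On the Lipschitz types of quadratic forms on a polyhedral cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hildebrand proved that the copositive matrices with a given extended minimal zero support set $\mathcal E$ form an open subset $S_{\mathcal E}$ of an explicit determinantal variety $Z_{\mathcal E}$. We remove the copositivity hypothesis from this theorem, replace the orthant by any pointed polyhedral cone $K$, and strengthen the conclusion. Call two quadratic forms Lipschitz congruent if one is carried to the other by a positively homogeneous bi-Lipschitz homeomorphism of $K$ preserving every face. We show that there are finitely many congruence classes, and that each is an open subset of a variety $Z_{\mathcal E}$. For forms that are nonnegative on $K$ the collection $\mathcal E$ is a complete invariant, so the non-empty sets $S_{\mathcal E}$ are exactly the classes of copositive matrices. Finiteness fails for differentiable changes of variables, and it fails for forms of every degree above two in four variables.

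**Keywords:** copositive matrix, minimal zero, polyhedral cone, bi-Lipschitz equivalence, law of inertia

## 1 Introduction

A real symmetric $n\times n$ matrix $A$ is *copositive* when the form $q_A(x)=x^TAx$ takes no negative value on $\mathbb R^n_+$. These matrices make up the cone $\mathcal{COP}^n$, whose role in non-convex optimization is surveyed in [5].

The local geometry of $\mathcal{COP}^n$ at $A$ is governed by the minimal zeros of $A$, introduced in [10]. They were used in [4] to compute the tangent cone and the minimal face, and in [14] to describe the set of all zeros. Hildebrand [11] attached to each minimal zero $u$ the index sets $I=\{i\mid u_i>0\}$ and $J=\{j\mid (Au)_j=0\}$, and considered the set $S_{\mathcal E}$ of copositive matrices with a given collection $\mathcal E$ of such pairs. His main result [11, Theorem 2.2] is that $S_{\mathcal E}$ is open in the algebraic set $Z_{\mathcal E}$ of matrices whose $I\times J$ submatrices, $(I,J)\in\mathcal E$, are rank deficient. This theorem underlies the analysis of $\mathcal{COP}^6$ in [12].

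Hildebrand's theorem says that a small perturbation inside $Z_{\mathcal E}$ preserves copositivity and the combinatorics of the zeros. We show that it preserves the function $q_A$ itself, up to a bi-Lipschitz change of variables, and that this does not depend on the sign of $q_A$. On any pointed polyhedral cone $K$ we define a collection $\mathcal E(A)$ for every symmetric matrix $A$, extending the definition of [11], and prove the following.

- For every symmetric $A$, a matrix $B$ near $A$ lies in $Z_{\mathcal E(A)}$ if and only if $q_B\circ h=q_A$ for a face-preserving, positively homogeneous bi-Lipschitz homeomorphism $h$ of $K$. One can take $\operatorname{Lip}(h-\mathrm{id})=O(\|B-A\|)$ (Theorem 2.6). Consequently there are only finitely many quadratic forms on $K$ up to such maps (Corollary 2.7).
- For forms that are nonnegative on $K$ the classification is global. Such a map exists if and only if $\mathcal E(A)=\mathcal E(B)$, however far apart $A$ and $B$ are, and it can be chosen semialgebraic (Theorem 3.2).

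Thus $\mathcal E$ plays for copositive matrices the role that the rank plays for positive semi-definite matrices in Sylvester's law of inertia.

Finiteness is not a general feature of bi-Lipschitz equivalence. Polynomials of bounded degree in a given number of variables have finitely many topological types [8]. Their germs also have finitely many bi-Lipschitz types if functions are compared only up to bounded factors [1]. When values must be preserved exactly, as here, Henry and Parusiński found continuous moduli [9]. Positive results for exact equivalence are given in [7, 16], for isolated singularities and without a boundary. Our forms may have non-isolated critical points on faces of all dimensions, and we know of no earlier result covering them.

As in [7, 16], we use the Thom–Levine method of integrating a vector field along a deformation. The main work is the construction of this field, by an induction over tangent cones. The global theorem uses two devices from the copositivity literature: repeated subtraction of nonnegative vectors such as minimal zeros [10, 3], and fine simplicial partitions [2].

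Section 1.1 contains the definitions. Section 2 proves the local theorem, and Section 3 identifies the copositive classes. The examples in Section 3.1 show that the regularity of the maps and the degree of the forms cannot be raised. Section 4 collects some questions.

### 1.1 Notations and definitions

We write $\mathcal S^n$ for the space of real symmetric $n\times n$ matrices. All norms are Euclidean, $\operatorname{Lip}$ denotes the Lipschitz constant, and $e_i$ are the standard basis vectors. A map is *homogeneous* if $h(\lambda x)=\lambda h(x)$ for all $\lambda\ge0$.

Throughout, $K\subset\mathbb R^n$ is a non-zero pointed polyhedral cone. Faces are non-empty, and $\sigma(x)$ is the smallest face containing $x\in K$. Let $\mathcal{COP}(K)$ be the set of $A\in\mathcal S^n$ with $q_A\geq0$ on $K$. A *zero* of such a matrix is a vector $u\in K\setminus\{0\}$ with $q_A(u)=0$. It is a *minimal zero* if no zero $v$ satisfies $\sigma(v)\subsetneq\sigma(u)$.

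**Definition 1.1.** A bijection $h:K\to K$ is *admissible* if it is homogeneous, $h$ and $h^{-1}$ are Lipschitz, and $\sigma(h(x))=\sigma(x)$ for all $x$. Matrices $A,B\in\mathcal S^n$ are *Lipschitz congruent* if $q_B\circ h=q_A$ on $K$ for some admissible $h$. The class of $A$ is denoted by $[A]$.

The admissible maps form a group. On the orthant, its linear elements are the positive diagonal matrices.

**Definition 1.2.** For $A\in\mathcal S^n$ and $u\in K\setminus\{0\}$, let $\Sigma_A(u)$ be the set of faces that contain $u$ and are orthogonal to $Au$. We call $u$ a *critical vector* of $A$ if $\Sigma_A(u)\ne\emptyset$. In that case $\sigma(u)$ is the smallest member of $\Sigma_A(u)$, and the *extended support* of $u$ is the pair of subspaces
$$\operatorname{esupp}u=(V,W),\qquad V=\operatorname{span}\sigma(u),\qquad W=\operatorname{span}\bigcup_{\tau\in\Sigma_A(u)}\tau .$$
Write $(V',W')\preceq(V,W)$ if $V'\subset V$ and $W'\supset W$. Let $\mathcal E(A)$ be the set of $\preceq$-minimal elements among the extended supports of the critical vectors of $A$. A critical vector is *minimal* if its extended support lies in $\mathcal E(A)$.

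For subspaces $V\subset W$ put $N_B(V,W)=\{v\in V\mid Bv\perp W\}$. To a finite collection $\mathcal E$ of such pairs we associate the sets
$$Z_{\mathcal E}=\{B\in\mathcal S^n\mid N_B(V,W)\neq\{0\}\ \text{ for all }(V,W)\in\mathcal E\},$$
$$T_{\mathcal E}=\{B\in\mathcal S^n\mid\mathcal E(B)=\mathcal E\},\qquad S_{\mathcal E}=T_{\mathcal E}\cap\mathcal{COP}(K).$$
The set $Z_{\mathcal E}$ is cut out by the maximal minors of the bilinear forms that $B$ induces on the spaces $W\times V$. Since $u\in N_A(\operatorname{esupp}u)$ for each critical vector $u$, we have $T_{\mathcal E}\subset Z_{\mathcal E}$.

For $K=\mathbb R^n_+$, a vector $u\neq0$ is critical if and only if $u_i(Au)_i=0$ for all $i$. Then $V$ and $W$ are the coordinate subspaces with index sets $\{i\mid u_i>0\}$ and $\{j\mid (Au)_j=0\}$, and we identify them with these sets. By Lemma 2.2 below, $S_{\mathcal E}$ and $Z_{\mathcal E}$ are in this case the sets defined in [11].

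## 2 Openness of $[A]$ in $Z_{\mathcal E}$

We begin with three elementary lemmas on critical vectors.

**Lemma 2.1.** *Let $u$ be a critical vector of $A\in\mathcal S^n$ with extended support $(V,W)$. Then $u$ is minimal if and only if $N_A(V,W)=\mathbb Ru$. In general, $N_A(V,W)$ is spanned by minimal critical vectors $v$ with $\operatorname{esupp}v\preceq(V,W)$.*

*Proof.* Put $N=N_A(V,W)$. Every critical vector $v$ with $\operatorname{esupp}v\preceq(V,W)$ lies in $N$. Hence $u$ is minimal if $\dim N=1$.

Suppose $\dim N\ge2$. The pointed polyhedral cone $P=N\cap\sigma(u)$ spans $N$, because $u$ is interior to $\sigma(u)$ in $V$. A non-zero $v\in P$ lies in every $\tau\in\Sigma_A(u)$, and $Av\perp\tau$. Thus $v$ is critical and $\operatorname{esupp}v\preceq(V,W)$. If $v$ generates an extreme ray of $P$, then it is not in the relative interior of $\sigma(u)$, so $\dim\sigma(v)<\dim\sigma(u)$. Therefore $u$ is not minimal. These generators span $N$, and the last assertion follows by induction on $\dim\sigma(u)$. □

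**Lemma 2.2.** *Let $A\in\mathcal{COP}(K)$. The critical vectors of $A$ are its zeros, and the minimal critical vectors are its minimal zeros. If $u$ is a zero with extended support $(V,W)$ and $x\in K$, then $x^TAu\ge0$, with equality exactly when $x\in W$.*

*Proof.* A critical vector is a zero by definition. If $u$ is a zero and $x\in K$, then $q_A(u+\delta x)\ge0$ for all $\delta>0$, which gives $x^TAu\ge0$. So $\tau=K\cap(Au)^\perp$ is a face containing $u$. Hence $u$ is critical and $W=\operatorname{span}\tau$, which also proves the last assertion.

If $u$ is not a minimal critical vector, the proof of Lemma 2.1 yields a zero with a smaller face. Conversely, let $v$ be a zero with $\sigma(v)\subsetneq\sigma(u)$. Since $v^TAu=0$, the vector $u-\delta v$ is a zero for small $\delta>0$. For $x\in\tau$ the nonnegative numbers $x^TA(u-\delta v)$ and $\delta x^TAv$ sum to zero, so $Av\perp W$. Thus $v\in N_A(V,W)\setminus\mathbb Ru$, and $u$ is not a minimal critical vector. □

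**Lemma 2.3.** *Lipschitz congruent matrices $A,B$ satisfy $\mathcal E(A)=\mathcal E(B)$.*

*Proof.* Let $\tau$ be a face and $u\in\tau\setminus\{0\}$. We have $q_A(x)-q_A(u)=2(x-u)^TAu+q_A(x-u)$. Hence $\tau\perp Au$ if and only if there is a constant $C$ with
$$|q_A(x)-q_A(u)|\le C\|x-u\|^2\qquad\text{for all }x\in\tau .$$
For the "if" part, take $x=u+\delta r$ with $r\in\tau$ and let $\delta\downarrow0$. The displayed condition is invariant under admissible maps. So $q_B\circ h=q_A$ implies $\Sigma_B(h(u))=\Sigma_A(u)$ for all $u\neq0$, and the claim follows. □

The construction of the vector field proceeds by an induction that leaves the class of pointed cones. By a *fan* we mean a finite non-empty collection $\Sigma$ of polyhedral cones in $\mathbb R^n$, not necessarily pointed, that contains the faces of its members and in which any two members meet in a common face. Let $|\Sigma|$ be the union of the members and $\sigma(x)$ the smallest member containing $x$. Critical vectors on $\Sigma$ and their extended supports are defined as in Definition 1.2, with members of $\Sigma$ in place of faces of $K$.

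Let $Y(A,\Sigma)$ be the set of $B\in\mathcal S^n$ such that
$$\dim N_B(V,W)\ge\dim N_A(V,W)$$
whenever $(V,W)$ is the extended support of a critical vector of $A$ on $\Sigma$. The next lemma shows that this condition passes to the tangent cones at a critical vector.

**Lemma 2.4.** *Let $u$ be a critical unit vector of $A$ on a fan $\Sigma$, with extended support $(V,W)$. The cones*
$$\tau'=(\tau+\mathbb Ru)\cap u^\perp,\qquad\tau\in\Sigma_A(u),$$
*form a fan $\Sigma'$, and $\dim\tau'=\dim\tau-1$. There exist a neighbourhood $U$ of $A$ and a smooth map $v:U\to V$, with $v(A)=u$ and $u^Tv\equiv1$, such that every $B\in U\cap Y(A,\Sigma)$ satisfies*
$$Bv(B)\perp W\qquad\text{and}\qquad B\in Y(A,\Sigma').$$

*Proof.* The set $\tau+\mathbb Ru$ is the tangent cone of $\tau$ at $u$. It contains $V$, and its faces are the cones $\rho+\mathbb Ru$, where $\rho$ is a face of $\tau$ containing $u$. Passing to tangent cones at $u$ commutes with intersections. So $\Sigma'$ is a fan, $\tau\mapsto\tau'$ is an inclusion-preserving bijection, and $\operatorname{span}\tau=\operatorname{span}\tau'\oplus\mathbb Ru$.

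Choose $r_1,\dots,r_k\in W$ such that the functionals $r_i^TA$ on $V$ are linearly independent and have common kernel $N_A(V,W)$. For $B$ near $A$ the functionals $r_i^TB$ remain independent on $V$, and their common kernel $N(B)\subset V$ depends smoothly on $B$. Let $v(B)$ be the orthogonal projection of $u$ onto $N(B)$, rescaled so that $u^Tv(B)=1$. We have $N_B(V,W)\subset N(B)$, and for $B\in Y(A,\Sigma)$ a comparison of dimensions gives equality. Hence $Bv(B)\perp W$.

Now let $w$ be a critical vector of $A$ on $\Sigma'$, with extended support $(V',W')$. Since $w\in W$, we have $u^TAw=0$. Put $\tilde u=u+\delta w$ with $\delta>0$ sufficiently small. A cone $\tau\in\Sigma$ contains $\tilde u$ if and only if $u\in\tau$ and $w\in\tau+\mathbb Ru$. It is orthogonal to $A\tilde u$ if and only if it is orthogonal to both $Au$ and $Aw$. Therefore
$$\Sigma_A(\tilde u)=\{\tau\in\Sigma_A(u)\mid\tau'\in\Sigma'_A(w)\}.$$
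So $\tilde u$ is critical on $\Sigma$, with extended support
$$(\tilde V,\tilde W)=(V'\oplus\mathbb Ru,\;W'\oplus\mathbb Ru),\qquad V\subset\tilde V\subset\tilde W\subset W .$$

Let $B\in U\cap Y(A,\Sigma)$. As $V',W'\subset u^\perp$ and $v(B)\in V\setminus u^\perp$, we may replace $u$ by $v(B)$ in both direct sums. Since $B$ is symmetric and $Bv(B)\perp\tilde W$, it follows that
$$N_B(\tilde V,\tilde W)=N_B(V',W')\oplus\mathbb Rv(B).$$
This holds in particular for $B=A$. The inequality $\dim N_B(\tilde V,\tilde W)\ge\dim N_A(\tilde V,\tilde W)$ thus gives $\dim N_B(V',W')\ge\dim N_A(V',W')$. □

**Lemma 2.5.** *For every fan $\Sigma$ and every $A\in\mathcal S^n$ there exist $\varepsilon,L>0$ with the following property. Let $B_t$, $t\in[0,1]$, be an $\ell$-Lipschitz curve in $Y(A,\Sigma)$ with $\|B_t-A\|\le\varepsilon$. Then for each $t$ at which the curve is differentiable there is a homogeneous $L\ell$-Lipschitz map $\xi_t:|\Sigma|\to\mathbb R^n$ such that, for all $x\in|\Sigma|$, the vector $\xi_t(x)$ is measurable in $t$ and*
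$$\xi_t(x)\in\operatorname{span}\sigma(x),\tag{1}$$
$$x^T\dot B_tx+2\,\xi_t(x)^TB_tx=0.\tag{2}$$

*Proof.* We use induction on the largest dimension of a cone in $\Sigma$. If it is zero, take $\xi_t=0$.

Otherwise fix a unit vector $u\in|\Sigma|$. Let $\Omega$ be a closed ball centred at $u$ that meets only those cones of $\Sigma$ which contain $u$. We shall shrink $\Omega$ and $\varepsilon$ finitely many times, independently of the curve. Call a family of maps on a subset of $\Omega$ *controlled* if it is measurable in $t$ at each point, and its sup-norms and Lipschitz constants are at most $C\ell$, with $C$ independent of $t$ and of the curve. We first construct a controlled solution of (1), (2) on $|\Sigma|\cap\Omega$.

A family defined on a union of sets $\tau\cap\Omega$ is controlled as soon as it is controlled on each of them. Indeed, let $x\in\rho\cap\Omega$ and $x'\in\tau\cap\Omega$, and let $p$ be the point of $\rho\cap\tau$ nearest to $x$. Hoffman's error bound [13] gives $\|x-p\|\le c\operatorname{dist}(x,\tau)$, with $c$ depending only on $\rho,\tau$. Moreover $p\in\Omega$, because the nearest point map is non-expansive and fixes $u$. So $x$ and $x'$ can be compared through $p$, and $\|x-p\|+\|p-x'\|\le(2c+1)\|x-x'\|$.

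*Step 1: the cones in $\Sigma_A(u)$.* This step is void unless $u$ is critical. Take $(V,W)$, $\Sigma'$ and $v$ from Lemma 2.4. For small $\varepsilon$ the curve lies in $Y(A,\Sigma')$, and the induction hypothesis provides fields $\eta_t$ on $|\Sigma'|$. Put $v_t=v(B_t)$. Then $v_t$ is bounded and $\|\dot v_t\|\le C\ell$. For $x\in\tau\cap\Omega$ with $\tau\in\Sigma_A(u)$ define
$$s=u^Tx,\qquad y=x-sv_t,\qquad\xi_t(x)=s\dot v_t+\eta_t(y).$$
Here $y\in(\tau+V)\cap u^\perp=\tau'$, so the formula makes sense. It does not depend on $\tau$, and it defines a controlled family.

We may take $\tau=\sigma(x)$, since this cone meets $\Omega$ and hence contains $u$. The vectors $v_t,\dot v_t,y,\eta_t(y)$ then all lie in $\operatorname{span}\sigma(x)\subset W$, which gives (1).

To check (2), we drop the subscript $t$. We have $Bv\perp W$ along the curve, and differentiation gives $\dot Bv+B\dot v\perp W$. Consequently $v^T\dot Bv=-v^TB\dot v=0$ and $y^T\dot Bv=-y^TB\dot v$. Substituting $x=sv+y$, we find
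$$x^T\dot Bx=y^T\dot By-2s\,y^TB\dot v,\qquad 2\,\xi(x)^TBx=2s\,\dot v^TBy+2\,\eta(y)^TBy .$$
The sum is $y^T\dot By+2\eta(y)^TBy$, which vanishes by the induction hypothesis.

*Step 2: the other cones containing $u$.* We treat them in order of increasing dimension. Let $\tau$ be the next one. Since $\tau\notin\Sigma_A(u)$, there is $r\in\tau$ with $r^TAu\ne0$. For small $\Omega$ and $\varepsilon$, the quantity $|r^TB_tx|$ is bounded below on $\Omega$ by a positive constant.

The points of $\tau\cap\Omega$ at which $\xi_t$ is already defined are those in the proper faces of $\tau$. Call this set $X$. By (1), $\xi_t$ maps $X$ into $\operatorname{span}\tau$. Extend it to a controlled family $\zeta_t:\tau\cap\Omega\to\operatorname{span}\tau$ as follows. If $X=\emptyset$, put $\zeta_t=0$. Otherwise extend each coordinate $f_t$ of $\xi_t$ in an orthonormal basis of $\operatorname{span}\tau$ by McShane's formula
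$$x\mapsto\inf_{p\in X}\big(f_t(p)+C\ell\|x-p\|\big).$$
The infimum can be taken over a countable dense subset, so measurability is retained. Now set
$$\xi_t(x)=\zeta_t(x)-\frac{x^T\dot B_tx+2\,\zeta_t(x)^TB_tx}{2\,r^TB_tx}\;r,\qquad x\in\tau\cap\Omega .$$
This family is controlled and satisfies (2). The numerator vanishes on $X$, so the earlier values are unchanged. At the remaining points $\sigma(x)=\tau$, so (1) holds as well.

*Step 3: patching.* Cover the unit vectors of $|\Sigma|$ by the interiors of finitely many such balls $\Omega_\nu$, with solutions $\xi_t^\nu$, and take the least of the corresponding numbers $\varepsilon$. Choose smooth functions $\varphi_\nu$, supported in these interiors, that sum to $1$ on the unit vectors of $|\Sigma|$. On these vectors put $\xi_t=\sum_\nu\varphi_\nu\xi_t^\nu$. Conditions (1) and (2) are affine in $\xi_t(x)$, so they persist. The sup-norm and the Lipschitz constant remain $O(\ell)$.

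Finally extend $\xi_t$ homogeneously. This preserves (1) and (2). The Lipschitz constant of the extension is at most the sup-norm plus twice the Lipschitz constant on the unit vectors. □

To find short curves in the possibly singular set $Z_{\mathcal E}$ we use the *pancake decomposition* ([15]; see also [6, Theorem 1.9]). It states that a compact semialgebraic set is a finite union of closed semialgebraic sets $X_i$ such that, for some constant $M$, any two points $a,b$ of the same $X_i$ are joined in $X_i$ by a curve of length at most $M\|a-b\|$.

**Theorem 2.6.** *Let $K\subset\mathbb R^n$ be a pointed polyhedral cone, let $A\in\mathcal S^n$ be arbitrary, and put $\mathcal E=\mathcal E(A)$. There exist a neighbourhood $U\subset\mathcal S^n$ of $A$ and a constant $C$ such that*
$$U\cap[A]=U\cap Z_{\mathcal E},$$
*and for every $B$ in this set there is an admissible map $h$ with*
$$q_B\circ h=q_A,\qquad\operatorname{Lip}(h-\mathrm{id})\le C\|B-A\| .$$

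*Proof.* By Lemma 2.3 we have $[A]\subset T_{\mathcal E}\subset Z_{\mathcal E}$. It remains to construct $h$ for $B\in Z_{\mathcal E}$ near $A$. Let $\Sigma$ be the fan of faces of $K$. Write $\mathcal E=\{(V_\alpha,W_\alpha)\}_{\alpha=1,\dots,m}$, and let $u^\alpha$ be the corresponding minimal critical unit vectors.

We first show that $Z_{\mathcal E}\subset Y(A,\Sigma)$ near $A$. Let $B_k\to A$ in $Z_{\mathcal E}$, and choose unit vectors $u_k^\alpha\in N_{B_k}(V_\alpha,W_\alpha)$. Their accumulation points lie in $N_A(V_\alpha,W_\alpha)=\mathbb Ru^\alpha$, so after changing signs $u_k^\alpha\to u^\alpha$. Let $(V,W)$ be one of the finitely many extended supports of critical vectors of $A$. By Lemma 2.1, $N_A(V,W)$ has a basis of vectors $u^\alpha$ with $(V_\alpha,W_\alpha)\preceq(V,W)$. The corresponding $u^\alpha_k$ lie in $N_{B_k}(V,W)$ and are linearly independent for large $k$. Hence $B_k\in Y(A,\Sigma)$ for large $k$, as required.

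Apply the pancake decomposition to the intersection of $Z_{\mathcal E}$ with a closed ball around $A$. The pieces are closed, so every $B\in Z_{\mathcal E}$ sufficiently near $A$ shares a piece with $A$. It is therefore joined to $A$ by an $\ell$-Lipschitz curve $B_t$ in $Z_{\mathcal E}$, with $B_0=A$, $B_1=B$ and $\ell\le M\|B-A\|$. For $B$ near $A$ this curve satisfies the hypotheses of Lemma 2.5, and we obtain fields $\xi_t$ on $K$.

Extend $\xi_t$ to $\mathbb R^n$ by composing it with the nearest point map onto $K$. The extension is homogeneous, $L\ell$-Lipschitz and measurable in $t$. By Carathéodory's existence and uniqueness theorem, the equation $\dot x=\xi_t(x)$ has a flow $h_t$, $t\in[0,1]$, with $h_0=\mathrm{id}$. It consists of homogeneous bijections of $\mathbb R^n$. Gronwall's inequality gives
$$\operatorname{Lip}(h_t^{\pm1})\le e^{L\ell},\qquad\operatorname{Lip}(h_t-\mathrm{id})\le e^{L\ell}-1 .$$

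Next we check that the flow preserves faces. Fix a trajectory, and for each face $\tau$ let $\Theta_\tau$ be the set of times at which it lies in the relative interior of $\tau$. By (1), the equation restricts to this open subset of $\operatorname{span}\tau$. Local existence there and uniqueness in $\mathbb R^n$ show that $\Theta_\tau$ is open in $[0,1]$. These sets are disjoint, and their union is closed because $K$ is closed. So either all of them are empty, or one of them equals $[0,1]$. Hence $h=h_1|_K$ is admissible.

Finally, for $x\in K$ the Lipschitz function $t\mapsto q_{B_t}(h_t(x))$ has derivative zero almost everywhere, by (2). Thus $q_B(h(x))=q_A(x)$. □

If $K=\mathbb R^n_+$ and $A$ is copositive, then $[A]\subset S_{\mathcal E}\subset Z_{\mathcal E}$. Theorem 2.6 therefore contains [11, Theorem 2.2], which was not used in its proof.

**Corollary 2.7.** *On a pointed polyhedral cone $K$, the space $\mathcal S^n$ splits into finitely many Lipschitz congruence classes. Each class is a union of connected components of some $T_{\mathcal E}$, and is a semialgebraic, relatively open subset of $Z_{\mathcal E}$.*

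*Proof.* Only finitely many pairs of subspaces can occur as extended supports, so only finitely many sets $T_{\mathcal E}$ are non-empty. Each is semialgebraic by the Tarski–Seidenberg theorem, and hence has finitely many connected components, all semialgebraic. By Lemma 2.3 and Theorem 2.6, the classes meeting $T_{\mathcal E}$ partition it into sets that are open in $Z_{\mathcal E}$. Each of them is therefore a union of components of $T_{\mathcal E}$. □

## 3 The subsets $S_{\mathcal E}$ as congruence classes

Corollary 2.7 does not compare different components of $T_{\mathcal E}$. In the copositive case we can do so by a direct construction, which needs no curve joining the two matrices. We first treat element-wise nonnegative matrices.

**Lemma 3.1.** *Let $P,Q\in\mathcal S^d$ be element-wise nonnegative, with their zero entries in the same positions. Then $q_Q\circ g=q_P$ for a semialgebraic admissible map $g$ of $\mathbb R^d_+$.*

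*Proof.* By composing maps, we may assume that $P$ and $Q$ differ only in the positions $(i,j)$ and $(j,i)$, where both are positive. Put $e=e_i+e_j$ if $i\neq j$, and $e=e_i$ if $i=j$. Every $z\in\mathbb R^d_+$ is uniquely $z=p+se$ with $s\ge0$, $p\in\mathbb R^d_+$ and $p_ip_j=0$, namely with $s=\min(z_i,z_j)$. Note that $q_P(p)=q_Q(p)$.

Put $\lambda=e^TPp$, $\mu=e^TQp$, $c_P=e^TPe>0$ and $c_Q=e^TQe>0$. Let $s'$ be the unique nonnegative solution of
$$2\mu s'+c_Q(s')^2=2\lambda s+c_Ps^2,$$
and define $g(z)=p+s'e$. Then $q_Q\circ g=q_P$. The map $g$ is homogeneous and semialgebraic, and it preserves supports. Its inverse is obtained by exchanging $P$ and $Q$, so it remains to show that $g$ is Lipschitz.

Choose $\kappa\ge1$ with $\kappa^{-1}P\le Q\le\kappa P$ element-wise. Then $(s,\lambda,\mu)$ lies in the convex subcone of $\mathbb R^3_+$ given by $\kappa^{-1}\lambda\le\mu\le\kappa\lambda$. On this cone the defining equation implies $\kappa^{-1}s\le s'\le\kappa s$. For $s>0$, the partial derivatives of $s'$ with respect to $s,\lambda,\mu$ are
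$$\frac{\lambda+c_Ps}{\mu+c_Qs'},\qquad\frac{s}{\mu+c_Qs'},\qquad\frac{-s'}{\mu+c_Qs'} .$$
Their absolute values are at most $\kappa^2$, $\kappa/c_Q$ and $1/c_Q$. Hence $s'$ is Lipschitz in $(s,\lambda,\mu)$, and so in $z$. □

**Theorem 3.2.** *Let $K$ be a pointed polyhedral cone and $A,B\in\mathcal{COP}(K)$. Then $A$ and $B$ are Lipschitz congruent if and only if $\mathcal E(A)=\mathcal E(B)$, and in this case the admissible map can be chosen semialgebraic. In particular, $[A]=S_{\mathcal E(A)}$.*

*Proof.* Necessity is Lemma 2.3. Suppose that $\mathcal E(A)=\mathcal E(B)=\{(V_\alpha,W_\alpha)\}_{\alpha=1,\dots,m}$. Let $u^\alpha$ and $\tilde u^\alpha$ be corresponding minimal zeros of $A$ and $B$. Both have smallest face $\sigma_\alpha=K\cap V_\alpha$. We shall construct piecewise linear coordinates in which Lemma 3.1 applies.

*A triangulation.* Let $D$ be the union of the faces of $K$ that contain no $\sigma_\alpha$. By Lemma 2.2, both forms are positive on $D\setminus\{0\}$. Triangulate a polytopal base of $K$ by iterated barycentric subdivision. By uniform continuity we can do this so finely that
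$$w^TAw'>0,\qquad w^TBw'>0\tag{3}$$
whenever $w,w'$ are vertices, possibly equal, of a simplex contained in $D$. Let $w^1,\dots,w^k$ be all the vertices. Call $s\in\mathbb R^k_+$ *simplicial* if $\{w^i\mid s_i>0\}$ is empty or is the vertex set of a simplex. Each $y\in K$ equals $\sum_is_iw^i$ for a unique simplicial $s$, which is a continuous piecewise linear function of $y$.

*Coordinates.* Given $x\in K$, put $x^0=x$ and
$$t_\alpha=\max\{t\ge0\mid x^{\alpha-1}-tu^\alpha\in K\},\qquad x^\alpha=x^{\alpha-1}-t_\alpha u^\alpha,\qquad\alpha=1,\dots,m .$$
If $K$ is given by linear inequalities $f_j\ge0$, then $t_\alpha$ is the minimum of $f_j(x^{\alpha-1})/f_j(u^\alpha)$ over those $j$ with $f_j(u^\alpha)>0$. So $t_\alpha$ is continuous and piecewise linear in $x$. Moreover, it is the only $t\geq 0$ for which $x^{\alpha-1}-tu^\alpha$ lies in $K$ and its smallest face does not contain $\sigma_\alpha$.

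Let $X$ be the set of $(t,s)\in\mathbb R^{m+k}_+$ such that $s$ is simplicial and
$$\sigma_\alpha\not\subset\sigma\Big(\sum_{\beta>\alpha}t_\beta u^\beta+\sum_is_iw^i\Big),\qquad\alpha=1,\dots,m.\tag{4}$$
By the preceding, the linear map
$$G(t,s)=\sum_\alpha t_\alpha u^\alpha+\sum_is_iw^i$$
sends $X$ bijectively onto $K$. Its inverse is continuous and piecewise linear on the convex set $K$, and hence Lipschitz.

The smallest face containing a sum of elements of $K$ is the smallest face containing all the summands. So membership of $z=(t,s)$ in $X$ depends only on the support of $z$, and $X$ does not change if each $u^\alpha$ is replaced by $\tilde u^\alpha$. The map $\tilde G$ built from the $\tilde u^\alpha$ is thus also a bi-Lipschitz bijection $X\to K$. For the same reason, $\sigma(Gz)=\sigma(\tilde Gz')$ whenever $z,z'\in X$ have the same support.

*The forms in these coordinates.* In the matrices $G^TAG$ and $\tilde G^TB\tilde G$, replace by $0$ the entry indexed by $(w^i,w^j)$, unless $w^i,w^j$ are vertices of a common simplex contained in $D$. Call the results $P$ and $Q$. For $z=(t,s)\in X$, condition (4) shows that the face $\sigma(\sum_i s_iw^i)$ lies in $D$, and hence so does the simplex supporting $s$. The replaced entries therefore do not contribute, and
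$$q_P(z)=q_A(Gz),\qquad q_Q(z)=q_B(\tilde Gz),\qquad z\in X .$$

The retained entries indexed by $(w^i,w^j)$ are positive in both matrices, by (3). By Lemma 2.2, the entry $(w^i)^TAu^\alpha$ is nonnegative and vanishes exactly when $w^i\in W_\alpha$. Likewise $(u^\beta)^TAu^\alpha$ is nonnegative and vanishes exactly when $\sigma_\beta\subset W_\alpha$. The same criteria hold for $B$ and the $\tilde u^\alpha$. So $P$ and $Q$ satisfy the hypotheses of Lemma 3.1.

The resulting map $g$ preserves supports and hence maps $X$ onto itself. Then
$$h=\tilde G\circ g\circ(G|_X)^{-1}$$
is admissible and semialgebraic, and $q_B\circ h=q_A$. The last assertion of the theorem follows because Lipschitz congruence preserves nonnegativity on $K$. □

### 3.1 Examples

In all examples $K$ is an orthant.

**Indefinite forms:** Let $n=2$ and $\mathcal E=\{(\{1\},\{1\})\}$. Then $Z_{\mathcal E}$ is the plane $B_{11}=0$, and $T_{\mathcal E}$ is its subset $B_{12}B_{22}\ne0$. The four components of $T_{\mathcal E}$ are four different classes, distinguished by the signs of $q_B$ near $e_1$ and at $e_2$. One of them is $S_{\mathcal E}$. So Theorem 3.2, unlike Theorem 2.6, needs copositivity.

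**Continuous maps:** For $\delta>0$, the map $(x_1,x_2)\mapsto(x_1,\sqrt{x_2^2+\delta x_1x_2})$ is a homogeneous face-preserving homeomorphism of $\mathbb R^2_+$. It pulls $q_A=x_2^2$ back to $x_2^2+\delta x_1x_2$, whose matrix lies outside $Z_{\mathcal E(A)}=\{B_{11}=B_{12}=0\}$. Theorem 2.6 thus fails for topological equivalence.

**Differentiable maps:** The forms $q_a=x_2^2+2ax_2x_3+x_3^2$ on $\mathbb R^3_+$, $a>-1$, all belong to $S_{\mathcal E'}$ with $\mathcal E'=\{(\{1\},\{1,2,3\})\}$. Suppose $q_b\circ h=q_a$, where $h$ is admissible and differentiable at $e_1$ relative to the orthant. Since $h$ preserves faces, its components satisfy $h_i(e_1+y)=d_iy_i+o(\|y\|)$ for $i=2,3$, with $d_i\ge0$. Comparing second order terms gives $d_2=d_3=1$ and $a=b$. So the maps in Theorems 2.6 and 3.2 cannot in general be chosen differentiable on $K\setminus\{0\}$, and with such maps there are infinitely many classes.

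The same forms give a negative answer to the second question in [11, Section 4]. For $\mathcal E=\{(\{1,2,3\},\{1,2,3\})\}$, every matrix in $S_{\mathcal E}$ has a zero in the interior of the orthant and is hence positive semi-definite. So $q_2$ is not in the closure of $S_{\mathcal E}$. But $q_0$ is the limit of the forms $(x_2-\delta x_1)^2+(x_3-\delta x_1)^2\in S_{\mathcal E}$ as $\delta\downarrow0$. Thus $S_{\mathcal E'}$ meets the boundary of $S_{\mathcal E}$ without being contained in it.

**Forms of higher degree:** Consider the cubic forms
$$f_a=x_4(x_1^2-x_2^2)+2x_3^2(x_2-ax_1),\qquad a>0,$$
on $\mathbb R^4_+$. We show that $f_b\circ h=f_a$ with $h$ admissible forces $a=b$. The argument adapts the idea of [9] of comparing values along mutually tangent curves.

Put $\omega(x)=x_3^4/x_4$ for $x_4>0$. On the face $x_1=0$ we have $f_a\le\omega$, with equality for $x_2=x_3^2/x_4$. On the face $x_2=0$ we have $f_a\ge-a^2\omega$, with equality for $x_1=ax_3^2/x_4$.

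Let $p=(0,0,\delta,1)^T$ and $p'=h(p)$, with $\delta\downarrow0$. Since $h$ is bi-Lipschitz and preserves faces, $p'_1=p'_2=0$, while $p'_3/\delta$ and $p'_4$ stay between positive constants. Moving $p$ or $p'$ by $O(\delta^2)$ therefore changes $\omega$ by a factor $1+o(1)$.

The point $p+\delta^2e_2$ has $f_a=\omega(p)$. Its image under $h$ lies on the face $x_1=0$, within $O(\delta^2)$ of $p'$. Hence $\omega(p)\le(1+o(1))\,\omega(p')$. Applying $h^{-1}$ to the point of equality next to $p'$ gives the reverse estimate, so $\omega(p')/\omega(p)\to1$. The same reasoning on the face $x_2=0$ gives $b^2\omega(p')/(a^2\omega(p))\to1$. Thus $a=b$.

Multiplying $f_a$ and $\omega$ by a power of $x_4$ yields a continuum of classes in every degree above two. The finiteness in Corollary 2.7 therefore does not extend beyond quadratic forms.

## 4 Open problems

Outside the copositive cone, $\mathcal E$ determines the class only locally. This leaves the following questions.

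- Which additional discrete data distinguish the classes contained in a given set $T_{\mathcal E}$?
- Can the map in Theorem 2.6 always be chosen semialgebraic?
- The cubic forms in Section 3.1 change sign. Do the cubic forms that are nonnegative on $\mathbb R^n_+$ fall into finitely many classes?
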